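\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{The Exact Threshold for Majority Agreement in~a~Disconnected~Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a network of $n$ processors, whose largest component has size $h$,
admits a deterministic majority agreement protocol for $k \geq 2$ input values
if and only if $h + \lfloor (n-h)/k \rfloor > n/2$.
This settles a problem left open by Dowden.
We also find the exact threshold for every larger quota,
and show that when $k \geq 3$ and the threshold is not met,
any protocol with shared randomness fails on some input with probability at least $k^{-7}$.
\end{abstract}

\section{Introduction}

Consider a collection of processors that have to settle on one of several values.
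The classical form of this problem \cite{Pease} asks all the non-faulty processors of a connected network to make the same choice,
while `almost-everywhere' agreement \cite{Dwork} tolerates a few exceptions.
Once the network is disconnected,
one option is to seek agreement in each component separately
(see, for example, \cite{Chlebus, Fraigniaud}).
Here we study another, proposed by Dowden \cite{Dowden}:
a single value should be chosen by a majority of the entire network.

The model is as follows.
The network $G$ and the protocol are common knowledge, and there are no faults.
Throughout, $n$ denotes the number of processors and $h$ the size of a largest component.
Every processor receives an input from $\{1, \ldots, k\}$,
communicates without limit inside its own component,
and then produces an output
(which we do not require to lie in $\{1, \ldots, k\}$).
Protocols are deterministic unless we say otherwise.
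Given an integer $q$ with $\frac{n}{2} < q \leq n$,
a \emph{$q$-agreement protocol} is one that meets two requirements on every assignment of inputs: \\
(i) some value $v$ is output by at least $q$ processors; \\
(ii) whenever all the inputs are equal, $v$ is their common value. \\
\emph{Majority agreement} is the case $q = \lfloor \frac{n}{2} \rfloor + 1$.

Dowden \cite[Theorem 1]{Dowden} gave a majority agreement protocol for networks with
$h + \lfloor \frac{n-h}{k} \rfloor > \frac{n}{2}$.
His main result \cite[Theorem 3]{Dowden} is that none exists if $k \geq 3$,
$h \leq \frac{k-2}{2(k-1)} n$,
and the two largest components contain at most $\frac{n}{2}$ processors between them.
This determines the threshold for $k=3$ up to rounding,
and he left open whether the last hypothesis is needed for larger $k$.
We know of no later progress on the question.

We shall show that Dowden's sufficient condition is also necessary,
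for every $k \geq 2$ and every network.
Thus the hypothesis on the two largest components can be dropped,
and the gap caused by rounding disappears as well.
In Theorem~\ref{possible}, we recall his protocol;
in Theorem~\ref{exact}, we prove that it is optimal for every quota $q > \frac{n}{2}$;
and in Corollaries~\ref{majority} and~\ref{random},
we draw the consequences for simple majorities and for randomised protocols.

\section{Results}

We begin with the positive direction.
It is stated in \cite{Dowden} for simple majorities,
but the same protocol serves for any quota.

\begin{Theorem}[Dowden] \label{possible}
Let $k \geq 2$, and let $q$ be an integer with $\frac{n}{2} < q \leq h + \lfloor \frac{n-h}{k} \rfloor$.
Then $G$ has a $q$-agreement protocol for $k$ input values.
\end{Theorem}
\textbf{Proof}
Fix a largest component.
Its processors all output the input that occurs most often among them,
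taking the smallest such value if there is a tie.
Outside this component,
reserve $k$ disjoint sets of $\lfloor \frac{n-h}{k} \rfloor$ processors,
and let the $c$th set always output $c$.
Any remaining processors output $1$.
The value selected by the fixed component is then output at least $q$ times,
and both requirements follow.
\done

Our main result is that no other protocol does better.

\begin{Theorem} \label{exact}
Let $G$ be a network of $n$ processors whose largest component has size $h$,
let $k \geq 2$, and let $q$ be an integer with $\frac{n}{2} < q \leq n$.
Then $G$ has a $q$-agreement protocol for $k$ input values if and only if
\[
h + \left\lfloor \frac{n-h}{k} \right\rfloor \geq q.
\]
\end{Theorem}

The proof in \cite{Dowden} changes the inputs one component at a time and tracks the two leading values.
We shall work instead with weighted averages of outcomes.
A rounding argument will show that requirement (i) constrains every such average,
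and a duality argument will then combine these constraints with requirement (ii).

Fix any protocol, not necessarily a successful one.
Let $V$ be the finite set of values that it ever outputs,
and let $G_{1}, \ldots, G_{l}$ be the components of $G$.
An assignment of inputs to $G_{i}$ determines a vector $a \in \mathbb{R}^{V}$,
where $a(c)$ is the number of processors in $G_{i}$ that output $c$.
Let $S_{i}$ be the set of all vectors arising in this way.
Every $a \in S_{i}$ is non-negative and satisfies
\begin{equation} \label{mass}
\sum_{c \in V} a(c) = |G_{i}| \leq h.
\end{equation}
We call the corresponding vector for the whole network a \emph{tally}.
Since inputs can be assigned to the components independently,
the tallies are exactly the sums $a_{1} + \cdots + a_{l}$ with $a_{i} \in S_{i}$.

The first lemma is proved by the iterated rounding method of Beck and Fiala \cite{Beck}
(see also Karp et al.~\cite{Karp}),
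in which a constraint is discarded as soon as it can no longer be violated.

\begin{Lemma} \label{rounding}
Let $q$ be a real number, and suppose that every tally has a coordinate that is at least $q$.
Then, for every convex combination $y$ of tallies,
there is a non-empty set $A \subseteq V$ such that
\[
\sum_{c \in A} y(c) \geq h + |A|(q-h).
\]
\end{Lemma}
\textbf{Proof}
By a \emph{box}, we mean a sequence $T = (T_{1}, \ldots, T_{l})$ of non-empty sets $T_{i} \subseteq S_{i}$.
For a box $T$, define
\[
d(T) = \sum_{i=1}^{l} (|T_{i}|-1), \qquad
M_{T}(c) = \sum_{i=1}^{l} \max_{a \in T_{i}} a(c),
\]
and let $A_{T} = \{ c \in V : M_{T}(c) \geq q \}$.
Choosing one vector from each $T_{i}$ gives a tally,
so $A_{T}$ is never empty.
Also, deleting vectors from a box cannot add any value to $A_{T}$.

A \emph{mixture} on $T$ is a vector $z = z_{1} + \cdots + z_{l}$ in which
\[
z_{i} = \sum_{a \in T_{i}} \lambda_{i,a} \, a,
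\qquad \lambda_{i,a} \geq 0,
\qquad \sum_{a \in T_{i}} \lambda_{i,a} = 1.
\]
Call $T$ \emph{good} if some mixture $z$ on $T$ satisfies $z(c) \leq y(c)$ for all $c \in A_{T}$.
The box $(S_{1}, \ldots, S_{l})$ is good, because $y$ is itself a mixture on it.
Choose a good box $T$ with $d(T)$ as small as possible,
let $z$ (with coefficients $\lambda_{i,a}$) be a mixture showing that it is good,
and put $A = A_{T}$.

We claim that
\begin{equation} \label{dimension}
d(T) \leq |A| - 1.
\end{equation}
Suppose instead that $d(T) \geq |A|$.
Fix $c_{0} \in A$,
and consider the following equations in unknowns $\mu_{i,a}$, where $1 \leq i \leq l$ and $a \in T_{i}$:
\begin{align*}
\sum_{a \in T_{i}} \mu_{i,a} &= 0 \qquad \text{for } 1 \leq i \leq l, \\
\sum_{i=1}^{l} \sum_{a \in T_{i}} \mu_{i,a} \, a(c) &= 0 \qquad \text{for } c \in A \setminus \{c_{0}\}.
\end{align*}
There are $l + |A| - 1$ equations and $l + d(T) \geq l + |A|$ unknowns,
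so there is a non-zero solution $\mu$.
Replacing $\mu$ by $-\mu$ if necessary,
we may assume that $\sum_{i} \sum_{a} \mu_{i,a} \, a(c_{0}) \leq 0$.

The first set of equations forces some $\mu_{i,a}$ to be negative.
Hence there is a largest $t \geq 0$ for which all the numbers
$\lambda'_{i,a} = \lambda_{i,a} + t \mu_{i,a}$ are non-negative,
and for this $t$ at least one of them is zero.
Choose one pair $(i,a)$ with $\lambda'_{i,a} = 0$, and delete $a$ from $T_{i}$.
The new coefficients still sum to $1$ for each component,
so the result is a box $T'$,
and they define a mixture $z'$ on $T'$.
By the choice of $\mu$,
we have $z'(c) \leq z(c) \leq y(c)$ for all $c \in A$,
and in particular for all $c \in A_{T'}$.
Thus $T'$ is good and $d(T') = d(T) - 1$.
This contradiction proves (\ref{dimension}).

For every $i$ and every $c \in V$,
the difference $\max_{a \in T_{i}} a(c) - z_{i}(c)$ is non-negative.
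Extending the sum from $A$ to $V$, bounding each maximum by a sum, and using (\ref{mass}),
we therefore obtain
\[
\sum_{c \in A} \Big( \max_{a \in T_{i}} a(c) - z_{i}(c) \Big)
\leq \sum_{c \in V} \Big( \sum_{a \in T_{i}} a(c) - z_{i}(c) \Big)
= (|T_{i}| - 1) |G_{i}|.
\]
Summing over $i$ and applying (\ref{dimension}) gives
\[
\sum_{c \in A} \big( M_{T}(c) - z(c) \big) \leq h \, d(T) \leq h(|A| - 1).
\]
Finally, $M_{T}(c) \geq q$ and $z(c) \leq y(c)$ for all $c \in A$,
and so $\sum_{c \in A} y(c) \geq |A| q - h(|A|-1)$, as required.
\done

The set $A$ in Lemma~\ref{rounding} depends on $y$.
To remove this dependence, we use von Neumann's minimax theorem \cite{Neumann},
which states that every finite real matrix $(g_{j,A})$ satisfies
\[
\min_{\alpha} \max_{A} \sum_{j} \alpha_{j} \, g_{j,A}
= \max_{\beta} \min_{j} \sum_{A} \beta_{A} \, g_{j,A},
\]
where $\alpha$ and $\beta$ range over the probability distributions on the rows and on the columns, respectively.

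\begin{Lemma} \label{bound}
Let $q$ be a real number, and suppose that every tally has a coordinate that is at least $q$.
Suppose also that there is a set $K \subseteq V$ of $k$ values such that,
for each $j \in K$, some tally $p_{j}$ has $p_{j}(j) > n-q$.
Then
\[
q \leq h + \frac{n-h}{k}.
\]
\end{Lemma}
\textbf{Proof}
Put $\delta = q - h$.
We may assume that $\delta > 0$, since otherwise there is nothing to prove.
For $j \in K$ and non-empty $A \subseteq V$, let
\[
g_{j,A} = \sum_{c \in A} \big( p_{j}(c) - \delta \big).
\]
Given a probability distribution $\alpha$ on $K$,
we can apply Lemma~\ref{rounding} to $y = \sum_{j} \alpha_{j} p_{j}$
to find a set $A$ with $\sum_{j} \alpha_{j} \, g_{j,A} \geq h$.
By the minimax theorem,
there is thus a probability distribution $\beta$ on the non-empty subsets of $V$
such that $\sum_{A} \beta_{A} \, g_{j,A} \geq h$ for all $j \in K$.
In terms of the weights $w(c) = \sum_{A \ni c} \beta_{A}$, this says that
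\begin{equation} \label{weights}
\sum_{c \in V} w(c) \big( p_{j}(c) - \delta \big) \geq h \qquad \text{for all } j \in K.
\end{equation}
The largest weight lies in $(0,1]$, and the left-hand side of (\ref{weights}) is positive.
Dividing all the weights by the largest one therefore preserves (\ref{weights}),
so we may assume that $\max_{c \in V} w(c) = 1$.

Now choose $j \in K$ with $w(j)$ as small as possible, and write $u = w(j) \in [0,1]$.
Some value in $V$ has weight $1$,
and at least $k-1$ other values belong to $K$.
Hence
\[
\sum_{c \in V} w(c) \geq 1 + (k-1)u.
\]
On the other hand,
no weight exceeds $1$, and the coordinates of $p_{j}$ are non-negative with sum $n$, so
\[
\sum_{c \in V} w(c) \, p_{j}(c) \leq n - (1-u) \, p_{j}(j).
\]
Substituting these two bounds into (\ref{weights}), and recalling that $h + \delta = q$, we find that
$n - (1-u) \, p_{j}(j) \geq q + (k-1) u \delta$.
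This rearranges to
\[
u \big( n - q - (k-1)\delta \big) \geq (1-u) \big( p_{j}(j) - (n-q) \big).
\]
Since $p_{j}(j) > n-q$,
the right-hand side is non-negative,
and it would be positive if $u$ were $0$.
It follows that $u > 0$ and $n - q \geq (k-1)\delta$.
Adding $\delta$ to both sides gives $n - h \geq k(q-h)$, which is the desired bound.
\done

\noindent
\textbf{Proof of Theorem~\ref{exact}}
Sufficiency is Theorem~\ref{possible}.
Conversely, consider a $q$-agreement protocol.
By (i), every tally has a coordinate that is at least $q$.
For $1 \leq j \leq k$, let $p_{j}$ be the tally obtained when all the inputs are $j$.
By (ii), we have $p_{j}(j) \geq q > n-q$.
Lemma~\ref{bound} now gives $q - h \leq \frac{n-h}{k}$,
and the result follows because $q-h$ is an integer.
\done

Requirement (ii) was used only to ensure that $k$ different values can each be the agreed value.
The impossibility therefore persists if (ii) is replaced by this weaker demand.

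We also note that Lemma~\ref{bound} does not assume $q > \frac{n}{2}$.
Applied to the protocol in which each component outputs the input of one designated member,
it says that the components can be divided into $k$ classes,
each containing at most $h + \frac{n-h}{k}$ processors.
That special case is the estimate behind Graham's bound for list scheduling \cite{Graham}.

For simple majorities, we obtain the answer to Dowden's question.

\begin{Corollary} \label{majority}
For $k \geq 2$ input values,
$G$ has a majority agreement protocol if and only if
$h + \lfloor \frac{n-h}{k} \rfloor > \frac{n}{2}$.
In particular, it has none if $h \leq \frac{k-2}{2(k-1)} n$,
whatever the sizes of the other components.
\end{Corollary}
\textbf{Proof}
Take $q = \lfloor \frac{n}{2} \rfloor + 1$ in Theorem~\ref{exact}.
For the second statement,
observe that $h \leq \frac{k-2}{2(k-1)} n$ is equivalent to $h + \frac{n-h}{k} \leq \frac{n}{2}$.
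\done

For example, a network made up of three equal components can never reach majority agreement on four values,
and one made up of two components of size $m$ can reach it on $k$ values precisely when $k \leq m$.
The impossibility theorem of \cite{Dowden} does not apply to either network for any $k$.
Even for $k=3$, some cases are newly decided:
there is no protocol when $n = 10$ and $h = 3$, although $h > \frac{n}{4}$.

Lastly, we allow the processors to use randomness.
In a \emph{randomised protocol},
they all see a common random string that is independent of the inputs,
and then run a deterministic protocol that depends on this string
(private coins are a special case).
We say that a run \emph{fails} if it violates (i) or (ii).
With three or more values,
missing the threshold forces a probability of failure that does not shrink with the size of the network.

\begin{Corollary} \label{random}
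Let $k \geq 3$, and let $q$ be an integer with $\frac{n}{2} < q \leq n$ and
$q > h + \lfloor \frac{n-h}{k} \rfloor$.
Then, for every randomised protocol on $G$ with $k$ input values,
there is an assignment of inputs on which it fails to reach $q$-agreement with probability at least $k^{-7}$.
\end{Corollary}
\textbf{Proof}
Let $\theta = q - \frac{n-q}{k-1}$.
For an integer $m$,
the inequality $m + \lfloor \frac{n-m}{k} \rfloor < q$ is equivalent to $m + \frac{n-m}{k} < q$,
and hence to $m < \theta$.
In particular, $h < \theta$.
Since $k \geq 3$, we also have $\theta \geq \frac{3q-n}{2} > \frac{n}{4}$.

Start with each component as a separate group,
and repeatedly merge two groups whose total size is less than $\theta$,
until this is no longer possible.
Every group then has fewer than $\theta$ processors,
while any two groups together have more than $\frac{n}{4}$.
There cannot be four disjoint pairs of groups,
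so there are at most seven groups.
Thus the set $I$ of input assignments that are constant on every group has at most $k^{7}$ members.

We claim that every deterministic protocol fails on some member of $I$.
Suppose that one does not.
Add edges to $G$ to form a network $G'$ whose components are the groups.
In $G'$, let every processor replace its input by that of a designated member of its group,
and then run the given protocol.
The new assignment lies in $I$,
and it coincides with the old one if all the inputs were equal.
We have therefore built a $q$-agreement protocol for $G'$.
This contradicts Theorem~\ref{exact},
as the largest component of $G'$ has fewer than $\theta$ processors.

We finish by averaging, as in the easy direction of Yao's principle \cite{Yao}.
Whatever the random string, a randomised protocol fails on some member of $I$.
Its failure probabilities on the members of $I$ consequently sum to at least $1$,
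and so one of them is at least $k^{-7}$.
\done

The assumption $k \geq 3$ is needed here.
Suppose that $k=2$ and that $G$ consists of an even number $n$ of isolated processors,
so that there is no deterministic majority agreement protocol.
Let $\frac{n}{2}+1$ fixed processors output their own inputs.
Of the rest, let exactly $t$ output $1$ and the others output $2$,
where $t$ is a shared random number that is uniform on $\{0, \ldots, \frac{n}{2}-1\}$.
A run can fail only through a tie,
and for given inputs at most one value of $t$ produces a tie.
The probability of failure is thus at most $\frac{2}{n}$.

\section{Concluding Remarks}

We have determined exactly which networks admit a deterministic agreement protocol,
for every number $k \geq 2$ of input values and every quota $q > \frac{n}{2}$.
The answer depends on the network only through $n$ and $h$.
When $h < q$, the greatest number of values that can be handled is $\lfloor \frac{n-h}{q-h} \rfloor$,
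and this is achieved by letting one largest component decide while all the other processors ignore their inputs.

We have not tried to optimise the constant in Corollary~\ref{random}.
It cannot be raised above $\frac{1}{k}$,
since a network that can handle exactly $k-1$ values may discard one of the $k$ values at random,
treating it as one of the others.
The best constant, which lies between $k^{-7}$ and $k^{-1}$, remains to be found.

\end{document}
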